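\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Loc}{\mathsf{Locate}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Linear Convergence Beyond the Polyak--\L{}ojasiewicz Condition for Distributed Nonconvex Optimization with Local Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that linear convergence with finitely many bits per round does not require the Polyak--\L{}ojasiewicz (P--L) condition. For every locally-bounded compressor, including the 1-bit compressor, we construct a single deterministic algorithm whose optimality gap converges linearly for \emph{every} real-analytic global cost that attains its minimum. Its asymptotic convergence factor has a bound below one that depends only on the compressor and the dimension. The bound is independent of the network and of the cost, and in particular of how flat the minimum is. The proof locates a degenerate minimizer through nested hypersurfaces, each found from a number of probes per step that does not grow with the order of degeneracy. Two converses delimit the result. No finite-alphabet algorithm converges superlinearly on all quadratic costs. For costs that are only $C^\infty$, no such algorithm guarantees any superpolynomial rate, even when the minimizer is unique. The positive results are asymptotic, and the transient depends on the instance.
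\end{abstract}

\section{Introduction}

In networked learning and control, $n$ agents often have to agree on a solution of
\begin{align}\label{prob}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where only agent $i$ knows the possibly nonconvex cost $f_i$. A digital link carries a fixed number of bits per round. The best one can hope for is then a fixed number of additional correct digits per round, that is, linear convergence. A basic question is which costs allow it.

Linear convergence with finite alphabets is known for average consensus \cite{li2011}, for strongly convex costs \cite{magnusson,michelusi,zhang,lin}, and under the P--L condition \cite{yi,xu}. Quantized preconditioning reduces the dependence on the condition number \cite{alimisis,ghadiri}, and lower bounds appear in \cite{tsitsiklis,korhonen}. Wang et al.\ \cite{wang} placed 1-bit compressors and saturating quantizers in a common class of locally-bounded compressors. For this class they proved linear convergence under the P--L condition. Without that condition, they obtained stationarity rates of $\mathcal O(T^{-1/2})$, or $\mathcal O(T^{-2/3})$ after one exact round.

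The P--L condition excludes degenerate minima. For a $C^2$ cost, it forces the Hessian to be positive definite in all directions normal to the solution set \cite{rebjock}. Degenerate minima are common in neural networks and other overparameterized models \cite{watanabe}. Many such costs are real-analytic, so they grow at least like some power $K$ of the distance to the solution set. The usual descent rates are then only polynomial and worsen with $K$, even without compression \cite{attouch}.

Faster centralized methods exist. Adaptive stepsizes give nearly linear convergence for $K=4$ \cite{davis}. High-order models \cite{doikov} and deflation \cite{leykin} can restore superlinear convergence, but they use more derivatives as the degeneracy grows. In a network these derivatives must be communicated, so the number of bits per correct digit grows too. This leaves two questions. Can finite alphabets give linear convergence for all analytic costs? If so, must the rate deteriorate as the minimum becomes flatter? We answer yes to the first and no to the second.

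\begin{table}[t]
\centering
\caption{Guarantees with finite-alphabet or local compressors. SC: strong convexity. The last three rows are asymptotic.}
\label{tab}
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Ref. & Condition & Convergence rate\\
\midrule
\cite{magnusson,michelusi,zhang} & SC & Linear, cost-dependent\\
\cite{yi,xu,wang} & P--L & Linear, cost-dependent\\
\cite{wang} & Nonconvex & $T^{-2/3}$ (stationarity)\\
\midrule
Theorem~\ref{thm:main} & Finite-order minimum & Linear, uniform in the order\\
Theorem~\ref{thm:analytic} & Analytic & Linear, cost-independent\\
Theorem~\ref{thm:smooth} & $C^\infty$ & No superpolynomial rate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}

The results are compared with earlier ones in Table~\ref{tab}.

(i) For every locally-bounded compressor, one algorithm converges linearly to the global optimal value for all analytic costs that attain their minimum (Theorem~\ref{thm:analytic}). It uses no exact communication and knows no constant of the costs. The bound on its convergence factor depends only on $d$ and on the contraction parameter $\delta$ of the compressor. We are not aware of an earlier finite-alphabet guarantee of this kind.

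(ii) More generally, it suffices that $f$ be $C^\infty$ near a minimum of some finite order $K$ (Theorem~\ref{thm:main}). The dimension then enters only through the number $c$ of degenerate directions normal to the solution set. The factor is at most $(1-\delta)^{1/(240\Lambda(c,K))}$, where
\begin{align}\label{Lambda}
\Lambda(c,K)=\min\Big\{\tbinom{c+2K}{c},\;2^{16c^3}\Big\}.
\end{align}
The first term is an elementary variant of high-order methods. The second term, which is free of $K$, is the main technical result.

(iii) The finite-order hypothesis cannot be dropped. For $C^\infty$ costs with a unique minimizer, every algorithm misses every prescribed superpolynomial rate on some instance (Theorem~\ref{thm:smooth}). For bounded $c$, a standard counting bound shows that our exponent has the optimal order (Theorem~\ref{thm:count}).

Several ingredients are borrowed. Hypersurfaces defined by a vanishing next-to-leading coefficient, and weights assigned to them in turn, come from resolution of singularities; see \cite{atw}. Locating a cluster of zeros from a distance is studied in \cite{giusti}. Geometrically increasing precision is due to \cite{brent}, modular summation goes back to \cite{korner}, and searching a countable set of candidates is classical in adaptive control \cite{martensson}. The new parts are Lemmas~\ref{lem:structure} and~\ref{lem:locate}. They choose integer probing exponents and nest the probes so that all losses depend on $c$ alone.

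\subsection{Organization and Notations}

Section~\ref{sec:problem} states the model, Section~\ref{sec:algo} describes the algorithm, and Section~\ref{sec:analysis} contains the analysis and the main results. Section~\ref{sec:conclusion} concludes. Supporting proofs are in the appendix.

{\bf Notations:} Logarithms are in base two, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $v_{>j}=(v_{j+1},\dots,v_c)$. Given positive weights on the variables, the \emph{weight} of a monomial is the weighted sum of its exponents. The \emph{order} of a $C^\infty$ function is the least weight of a monomial in its Taylor series at the origin, and its \emph{initial form} is the sum of the terms of that weight. Constants in $\OO(\cdot)$ may depend on the instance but not on the accuracy. They affect only the transient.

\section{Problem Formulation}\label{sec:problem}

\subsection{Locally-Bounded Compressors}

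\begin{definition}[\cite{wang}]\label{def:local}
A map $\mathcal C:\R^d\to\R^d$ is locally-bounded if, for some $p\ge1$, $r,C>0$ and $\delta\in(0,1)$,
\[
\|\mathcal C(x)/r-x\|_p\le C(1-\delta)\quad\text{whenever }\|x\|_p\le C.
\]
\end{definition}

The balls of radius $C(1-\delta)$ centered at the points $\mathcal C(x)/r$ cover the ball of radius $C$. Comparing volumes, $\mathcal C$ takes at least $(1-\delta)^{-d}>1$ values on that ball. Fix $Q\ge(1-\delta)^{-d}$ inputs in the ball with distinct outputs, and identify them with the digits $0,\dots,Q-1$. One message then carries
\begin{align}\label{bits}
b=\log Q\ge d\log\frac1{1-\delta}
\end{align}
bits. For the 1-bit compressor, $\delta=1/2$ and $b=d$. Our algorithm uses only these $Q$ inputs, so it never leaves the local region.

\subsection{Communication Network and Cost Functions}

In each round, every agent applies $\mathcal C$ once and sends the output to all its neighbors. Its input, and its estimate $x_{i,k}$ after round $k$, are deterministic measurable functions of $f_i$ and of the messages it has received. Local computation is not restricted. With $\bar x_k=\frac1n\sum_i x_{i,k}$ and $f^*=\inf f$, we use the error measure that \cite{wang} uses under the P--L condition:
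\[
V_k=f(\bar x_k)-f^*+\frac1n\sum_{i=1}^n\|x_{i,k}-\bar x_k\|^2 .
\]

\begin{assumption}\label{ass:graph}
The graph is undirected and connected, and $n\ge2$. Each agent knows $n$ and its parent, children and depth in a fixed rooted spanning tree.
\end{assumption}

\begin{assumption}\label{ass:diff}
Each $f_i$ is differentiable.
\end{assumption}

\begin{assumption}\label{ass:order}
The set $X^*$ of minimizers contains a point $x^*$ near which $f$ is $C^\infty$, $X^*$ is a $C^1$ submanifold of some dimension $d_0\ge0$, and
\begin{align}\label{growth}
f(x)-f^*\ge\mu\dist(x,X^*)^K
\end{align}
for some $\mu>0$ and integer $K\ge2$.
\end{assumption}

We call $c=d-d_0-\rank\nabla^2f(x^*)\in\{0,\dots,d\}$ the \emph{defect}.

\begin{lemma}\label{lem:class}
Let $f$ attain its minimum. If $f$ is real-analytic, then Assumption~\ref{ass:order} holds. If $f$ is $C^\infty$ and satisfies the P--L condition, then it holds with $K=2$ and $c=0$.
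\end{lemma}
\begin{proof}
A nonempty real-analytic set has a point near which it is an analytic submanifold. \L{}ojasiewicz's inequality states that, on compact sets, the modulus of an analytic function is at least a constant times a power of the distance to its zero set. See \cite{bierstone} for both facts, and apply them to $f-f^*$. Under the P--L condition, \cite{rebjock} shows that $X^*$ is locally a submanifold, that its tangent space is $\ker\nabla^2f$, and that $f$ grows quadratically away from it.
\end{proof}

\section{Nested Refinement Algorithm}\label{sec:algo}

The algorithm has three layers. The first evaluates a reduced cost over the network. The second minimizes that cost from finite-precision values, given finitely many rational parameters. The third searches for parameters that work.

\subsection{Evaluation over the Network}

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{ass:graph}, let agent $i$ hold $a_i\in\R$, and let $R\ge\tau>0$ be known to all. In $(2/b)\log(R/\tau)+\OO(1)$ rounds, the agents compute a common number. It is within $\tau$ of $\bar a=\frac1n\sum_i a_i$ whenever $|\bar a|\le R$. The $\OO(1)$ term depends only on $n$ and $Q$. If no bound $R$ is known, accuracy $\tau$ is still reached in finitely many rounds.
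\end{lemma}
\begin{proof}See Appendix~\ref{app:avg}.\end{proof}

The next lemma removes the directions along $X^*$ and the directions in which the Hessian is positive definite.

\begin{lemma}\label{lem:val}
Under Assumptions~\ref{ass:graph}--\ref{ass:order}, there are $c'\le c$, a point $v^*\in\R^{c'}$, a rational $\mu'>0$, and a $C^\infty$ function $\phi$ near $v^*$ with
\begin{align}\label{phigrowth}
\phi(v^*)=0,\qquad \phi(v)\ge\mu'\|v-v^*\|^K,
\end{align}
for which the following holds. There is a routine $\Val(v,P)$, specified by finitely many rationals, that for all $v$ in a neighborhood of $v^*$ and all real $P$ above a threshold takes at most $6dP/b$ rounds. It returns a common number $y$ and a common point $x\in\R^d$ with
\[
|y-f^*-\phi(v)|\le2^{-P},\quad f(x)-f^*\le\phi(v)+2^{-P-1}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:val}.\end{proof}

Since \eqref{Lambda} is nondecreasing in $c$, we write $c$ for $c'$ from now on. A call of $\Val$ is \emph{admissible} if $(v,P)$ is in the range of Lemma~\ref{lem:val}. The \emph{total precision} of a procedure is the sum of $P$ over its calls. The goal is to reach $\phi(v)\le2^{-P-1}$ with total precision proportional to $P$.

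\subsection{Algorithm Design}\label{sec:design}

Both procedures below start from a rational guess $v^\circ$ of $v^*$. For $0<\tau\le\bar\eta<1$, the \emph{schedule} from $\bar\eta$ to $\tau$ is the decreasing list
\[
\eta=\tau^{(2/3)^N},\ \tau^{(2/3)^{N-1}},\ \dots,\ \tau^{2/3},
\]
where $N\ge0$ is the largest integer with $\tau^{(2/3)^N}\le\bar\eta$. The list is empty if $N=0$. We have
\begin{align}\label{schedule}
\tau^{(2/3)^N}>\bar\eta^{3/2},\qquad \sum\nolimits_\eta\log(1/\eta)\le2\log(1/\tau).
\end{align}

\emph{Interpolation.} Start from $v=v^\circ$. For each $\eta$ in the schedule from $\bar\eta$ to $2^{-P}$, put $\rho=(\eta/\mu')^{1/K}$. Call $\Val$ with accuracy $\eta^2$ at the points $v+\rho\alpha/(2K)$, where $\alpha\in\mathbb N^c$ and $|\alpha|\le2K-1$. Interpolate by a polynomial of degree at most $2K-1$, and replace $v$ by its lexicographically first minimizer over the ball of radius $\rho$ around $v$.

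The cost of interpolation grows with $K$. To see how this might be avoided, consider
\[
\phi(v)=(v_1-\xi(v_2))^2+(v_2-v_2^*)^Kh(v_2),
\]
with unknown smooth $\xi$ and $h>0$. A model of the curved valley $v_1=\xi(v_2)$ needs a number of coefficients that grows with $K$. A single point on the valley floor, however, is cheap to find. Along the floor, the Taylor coefficient of degree $K-1$ has a simple zero at $v_2^*$. Near $v_2^*$, at a suitable probing distance, only terms of degree close to $K$ are significant. A bounded number of points on the floor therefore determines this coefficient accurately.

\emph{Nested refinement.} Algorithm~\ref{alg:locate} applies this idea recursively, after a rational linear change of the coordinates $v$. Level $j\in[c]$ has an integer $m_j\ge2$, positive integers $s^j_1,\dots,s^j_j$ with $s^j_j=1$, rationals $\theta^j_1,\dots,\theta^j_{j-1}$, a rational weight $w_j>0$, and a rational threshold $\bar\eta_j\in(0,1)$. Put
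\begin{gather*}
\Gamma=4^c,\qquad J_j=(8\Gamma^2)^{c-j+1},\\
E_j=\{0\}\cup\{\kappa\in\mathbb N:|\kappa-m_j|\le J_j\}.
\end{gather*}
Let $\lambda^j_1,\dots,\lambda^j_{|E_j|}$ solve
\begin{align}\label{vander}
\sum\nolimits_a\lambda^j_a a^\kappa=\mathbf 1\{\kappa=m_j-1\},\qquad\kappa\in E_j.
\end{align}
This system is nonsingular by Descartes' rule of signs.

\begin{algorithm}[t]
\caption{$\Loc_j(v_{>j},\tau)$}\label{alg:locate}
\begin{algorithmic}[1]
\STATE $z\leftarrow v^\circ_j$.
\FOR{$\eta$ in the schedule from $\bar\eta_j$ to $\tau$}
\STATE $\rho\leftarrow\eta^{2/J_j}$.
\FOR{$z'\in\{z,z+\eta\}$}
\FOR{$a=1,\dots,|E_j|$}
\STATE $v_j\leftarrow z'+a\rho$.
\FOR{$l=j-1,\dots,1$}
\STATE $v_l\leftarrow\Loc_l(v_{>l},\rho^{s^j_l+J_j+1})+\theta^j_l(a\rho)^{s^j_l}$.
\ENDFOR
\STATE Get $y_a$ from $\Val(v,(m_j+J_j+1)\log\frac1\rho)$.
\ENDFOR
\STATE $\hat A(z')\leftarrow\rho^{1-m_j}\sum_a\lambda^j_ay_a$.
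\ENDFOR
\STATE $z\leftarrow z-\eta\hat A(z)/(\hat A(z+\eta)-\hat A(z))$.
\ENDFOR
\STATE Output: $z$.
\end{algorithmic}
\end{algorithm}

For a target $P$, nested refinement returns the point given by
\begin{align}\label{top}
v_j=\Loc_j(v_{>j},2^{-2\Gamma w_jP}),\qquad j=c,\dots,1.
\end{align}

\subsection{Handling the Unknown Parameters}

A \emph{descriptor} is a finite list of rationals. It specifies $\Val$, one of the two procedures with its parameters, and an integer $P_0\ge1$. It defines a routine $\mathsf{Local}(P)$: run the procedure to obtain $v$, and return the point produced by $\Val(v,P)$. A wrong descriptor may give a useless point or an undefined operation. All decisions depend only on common numbers, so the agents remain synchronized in either case.

Algorithm~\ref{alg:main} tries the descriptors in a fixed order. Each one produces points $\hat x_1,\hat x_2,\dots$, which are supposed to satisfy
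\begin{align}\label{claim}
f(\hat x_t)-f^*\le2^{-P_t},\qquad P_t=2^tP_0 .
\end{align}
These claims are tested against an enumeration $y_1,y_2,\dots$ of $\mathbb Q^d$. Test $N$ begins once test $N-1$ has finished and $\hat x_N$ exists. It uses the last part of Lemma~\ref{lem:avg} to get estimates $\hat f$, accurate to $2^{-N}$, at $\hat x_1,\dots,\hat x_N$ and $y_1,\dots,y_N$. It \emph{rejects} if, for some $t,t'\le N$,
\begin{align}\label{reject}
\hat f(\hat x_t)-\hat f(y_{t'})>2^{-P_t}+2^{1-N}.
\end{align}
A test can be suspended and resumed. The tests restart with each new descriptor.

\begin{algorithm}[t]
\caption{Nested Refinement with Search}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $\Lambda\ge1$. Initialize all estimates to $0$.
\FOR{each descriptor}
\FOR{$t=1,2,\dots$}
\STATE $B_t\leftarrow\lceil30\Lambda dP_t/b\rceil$.
\STATE Give $\mathsf{Local}(P_t)$ exactly $B_t$ rounds. If it returns no point, go to the next descriptor.
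\STATE Every agent adopts the returned point $\hat x_t$.
\STATE Continue the tests for $B_t$ rounds. If one rejects, go to the next descriptor.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

We first show that suitable parameters exist, and then bound the total precision. Both procedures commute with translations, so in the analysis we take $v^*=0$.

\subsection{Weighted Coordinates}

Given smooth functions $\xi_j(v_{>j})$ that vanish at the origin, put
\[
u_j=v_j-\xi_j(v_{>j}).
\]
For each $j$, the tuple $(u_1,\dots,u_j,v_{>j})$ is a local coordinate system. For $\alpha\in\mathbb N^j$, let $a^j_\alpha(v_{>j})$ be the Taylor coefficient of $u_1^{\alpha_1}\cdots u_j^{\alpha_j}$ in $\phi$, with $v_{>j}$ held fixed. Write $|\alpha|_j=\sum_{l\le j}s^j_l\alpha_l$.

Let $\Psi_j(\sigma;z,v_{>j})$ be the value of $\phi$ at the point with the given $v_{>j}$ and
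\begin{align}\label{curve}
v_j=z+\sigma,\qquad u_l=\theta^j_l\sigma^{s^j_l}\quad(l<j).
\end{align}
Let $A_j(z,v_{>j})$ be its Taylor coefficient of $\sigma^{m_j-1}$ at $\sigma=0$. This is the quantity that Algorithm~\ref{alg:locate} estimates.

\begin{lemma}\label{lem:structure}
Let $c\ge1$, and let $\phi$ be $C^\infty$ and satisfy \eqref{phigrowth}. After a rational invertible linear change of coordinates, there are functions $\xi_j$ and parameters $m_j,s^j,\theta^j,w_j$ as in Section~\ref{sec:design} such that, for all $j\in[c]$:

(a) $w_1\ge\dots\ge w_c$, $m_1w_1=1$, $m_jw_j\le1$, and
\[
\frac{w_l}{\Gamma w_j}\le s^j_l\le\frac{2w_l}{w_j}\qquad(l\le j).
\]

(b) If $|\alpha|_j<m_j$, then $a^j_\alpha$ has order at least $(m_j-|\alpha|_j)w_j/\Gamma$ when each $u_l$ with $l>j$ has weight $w_l$.

(c) $A_j(\xi_j(v_{>j}),v_{>j})=0$ near the origin, and $\partial_zA_j(0,0)\ne0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

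The integers $m_j$ and $s^j_l$ can be arbitrarily large. What matters is that the distortion factors in (a) and (b) depend only on $c$.

\subsection{Precision Guarantee}

Define $R_c=0$ and
\[
R_j=\max_{l>j}|u_l|^{w_j/(\Gamma w_l)}\qquad(j<c).
\]
By Taylor's theorem and Lemma~\ref{lem:structure}(b), near the origin,
\begin{align}\label{expand}
\phi=\sum_{|\alpha|_j<m_j}a^j_\alpha u^\alpha+\sum_{|\alpha|_j\ge m_j}h_\alpha u^\alpha,
\end{align}
where both sums are finite, the $h_\alpha$ are smooth, and $a^j_\alpha=\OO(R_j^{m_j-|\alpha|_j})$ in the first sum. Define recursively
\begin{align}\label{Tj}
T_j=40J_j\Big(1+\sum\nolimits_{l<j}T_l\Big).
\end{align}

\begin{lemma}\label{lem:locate}
With the parameters of Lemma~\ref{lem:structure}, there are thresholds $\bar\eta_j$ and radii $\varrho_j>0$ with the following property. Suppose that $\|v^\circ\|$, $\|v_{>j}\|$ and $\tau$ are at most $\varrho_j$, and that
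\begin{align}\label{pre}
R_j\le\tau^{3/J_j}.
\end{align}
Then $\Loc_j(v_{>j},\tau)$ is within $\tau$ of $\xi_j(v_{>j})$. It makes only admissible calls, with total precision at most $T_jw_j^{-1}\log(1/\tau)$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=1$ there are no inner calls, and the argument below is the base case. The thresholds and radii of the lower levels are fixed first, then $\bar\eta_j$ is taken small, and finally $\varrho_j\le\min\{\bar\eta_j,\varrho_1,\dots,\varrho_{j-1}\}$ is taken small. Write $m,J,s,\theta,\xi$ for the objects of level $j$.

We show that a step which starts with $|z-\xi|\le\eta$ ends with $|z-\xi|\le\eta^{3/2}$. By \eqref{schedule}, the initial value $z=v_j^\circ$ is accurate enough if $\varrho_j$ is small. In each step $\rho^2=\eta^{4/J}$ and $\tau\le\eta^{3/2}$. Hence \eqref{pre} gives, for both values of $z'$,
\begin{align}\label{small}
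|z'-\xi|\le2\eta\le\rho^2,\qquad R_j\le\rho^2 .
\end{align}

{\bf (i)} \emph{The inner calls are valid.} Fix a probe $a$. We show, for $l=j-1,\dots,1$, that
\begin{align}\label{placed}
|u_l-\theta_l(a\rho)^{s_l}|\le\tau_l:=\rho^{s_l+J+1}.
\end{align}
Suppose this holds for the indices strictly between $l$ and $j$. For $l<l'\le j$ we then have $|u_{l'}|=\OO(\rho^{s_{l'}})$, so Lemma~\ref{lem:structure}(a) gives $|u_{l'}|^{1/w_{l'}}=\OO(\rho^{1/(\Gamma w_j)})$. For $l'>j$, \eqref{small} gives the stronger bound $|u_{l'}|^{1/w_{l'}}\le\rho^{2\Gamma/w_j}$. Thus
\begin{align}\label{Rl}
R_l=\OO\big(\rho^{w_l/(\Gamma^2w_j)}\big).
\end{align}
Lemma~\ref{lem:structure}(a) also gives
\begin{align}\label{tol}
s_l+J+1\le2Jw_l/w_j .
\end{align}
Since $J_l\ge8\Gamma^2J$, it follows that $\tau_l^{3/J_l}\ge\rho^{(3/4)w_l/(\Gamma^2w_j)}$. Comparing with \eqref{Rl}, condition \eqref{pre} holds at level $l$ once $\rho$ is small. Moreover, $\tau_l\le\rho$ and $\|v_{>l}\|=\OO(\rho+\|v_{>j}\|)$ are at most $\varrho_l$. The induction hypothesis yields \eqref{placed}. The call of $\Val$ at the resulting point is admissible for small $\bar\eta_j$ and $\varrho_j$.

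{\bf (ii)} \emph{The probes are accurate.} On a box $|u_l|=\OO(\rho^{s_l})$, $l\le j$, differentiating \eqref{expand} and using $R_j\le\rho$ gives $\partial\phi/\partial u_l=\OO(\rho^{m-s_l})$. By \eqref{placed} and the accuracy of $\Val$,
\begin{align}\label{values}
y_a=f^*+\Psi_j(a\rho;z',v_{>j})+\OO(\rho^{m+J+1}).
\end{align}

{\bf (iii)} \emph{Only degrees near $m$ matter.} Let $\psi_\kappa$ be the coefficient of $\sigma^\kappa$ in $\Psi_j(\sigma;z',v_{>j})$. Along the curve \eqref{curve}, $u^\alpha$ is a homogeneous polynomial of degree $|\alpha|_j$ in the pair $(z'-\xi,\sigma)$. Therefore \eqref{expand} and \eqref{small} give
\[
\psi_\kappa=\OO(\rho^{2(m-\kappa)})\qquad(\kappa<m).
\]
For $\kappa<m-J$, this implies $\psi_\kappa\rho^\kappa=\OO(\rho^{m+J+1})$. The Taylor remainder after degree $m+J$ obeys the same bound. Hence \eqref{values} becomes
\[
y_a=f^*+\sum_{\kappa\in E_j}\psi_\kappa(a\rho)^\kappa+\OO(\rho^{m+J+1}).
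\]
The weights \eqref{vander} remove $f^*$, because $m-1\ne0$, and retain only $\psi_{m-1}$. Thus
\begin{align}\label{Ahat}
\hat A(z')-A_j(z',v_{>j})=\OO(\rho^{J+2})=\OO(\eta^2).
\end{align}

{\bf (iv)} \emph{The update is superlinear.} The function $A_j$ is smooth, vanishes at $z=\xi$, and has $|\partial_zA_j|$ bounded away from zero near the origin. By \eqref{Ahat},
\begin{align*}
\hat A(z)&=\partial_zA_j(\xi,v_{>j})(z-\xi)+\OO(\eta^2),\\
\frac{\hat A(z+\eta)-\hat A(z)}{\eta}&=\partial_zA_j(\xi,v_{>j})+\OO(\eta).
\end{align*}
The new error is therefore $\OO(\eta^2)$, which is at most $\eta^{3/2}$ for small $\bar\eta_j$. After the last step it is at most $\tau$.

{\bf (v)} \emph{Total precision.} We have $\log(1/\rho)=(2/J)\log(1/\eta)$. By \eqref{tol} and the induction hypothesis, an inner call at level $l$ costs at most $4T_lw_j^{-1}\log(1/\eta)$. Since $m+J+1\le2J/w_j$, the direct call of $\Val$ costs at most $4w_j^{-1}\log(1/\eta)$. A step makes at most $2(2J+2)\le5J$ probes. Summing over the steps with \eqref{schedule} gives the claimed bound, with $T_j$ as in \eqref{Tj}.
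\end{proof}

\begin{remark}
The order $K$ disappears in step (v). Level $l$ must be resolved about $w_l/w_j$ times more finely than level $j$, but each of its digits is cheaper by the same factor. Likewise, a digit of a flat coordinate costs $1/w_j$, while \eqref{top} requests a number of such digits proportional to $w_j$.
\end{remark}

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:graph}--\ref{ass:order}, there is a descriptor such that, for all $P\ge P_0$, $\mathsf{Local}(P)$ takes at most $30\Lambda(c,K)dP/b$ rounds and returns $x$ with $f(x)-f^*\le2^{-P}$.
\end{lemma}
\begin{proof}
If $c=0$, one call of $\Val$ suffices. Let $c\ge1$, and take a rational $v^\circ$ close enough to $v^*$.

Consider nested refinement, and put $\epsilon=2^{-P}$. In \eqref{top}, the tolerance at level $j$ is $\tau=\epsilon^{2\Gamma w_j}$. If the earlier calls have succeeded, then $R_j\le\epsilon^{2w_j}=\tau^{1/\Gamma}\le\tau^{3/J_j}$. So Lemma~\ref{lem:locate} applies at every level when $P$ is large. At the end, $|u_1|$ and $R_1$ are at most $\epsilon^{2w_1}$. Then \eqref{expand} and $m_1w_1=1$ give $\phi(v)=\OO(\epsilon^2)\le\epsilon/2$. By \eqref{Tj}, the total precision is at most
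\[
2\Gamma P\prod_{j=1}^c41J_j
=2^{2c+1}41^c\,2^{(4c+3)c(c+1)/2}P\le2^{16c^3}P.
\]

Now consider interpolation. If $\phi(v)\le\eta$, then \eqref{phigrowth} places $v^*$ in the ball of radius $\rho$ around $v$. The nodes form a scaled simplex lattice, which is unisolvent for degree $2K-1$. By Taylor's theorem, the interpolant differs from $f^*+\phi$ on the ball by $\OO(\rho^{2K}+\eta^2)=\OO(\eta^2)$. Its minimizer thus has $\phi=\OO(\eta^2)\le\eta^{3/2}/2$, provided $\bar\eta$ is small. The induction starts if $\phi(v^\circ)\le\bar\eta^{3/2}$, and for large $P$ it ends with $\phi(v)\le\epsilon/2$. By \eqref{schedule}, the total precision is at most $4\binom{c+2K}{c}P$.

Choose the better procedure. Including the final call of $\Val$, the total precision is at most $5\Lambda(c,K)P$. Lemma~\ref{lem:val} gives both claims.
\end{proof}

\subsection{Finite-Order Case}

\begin{theorem}\label{thm:main}
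Under Definition~\ref{def:local} and Assumptions~\ref{ass:graph}--\ref{ass:order}, run Algorithm~\ref{alg:main} with any $\Lambda\ge\Lambda(c,K)$. Then all agents hold the same estimate in every round, and
\begin{align}\label{rate}
\limsup_{k\to\infty}V_k^{1/k}\le2^{-b/(240\Lambda d)}\le(1-\delta)^{1/(240\Lambda)}.
\end{align}
\end{theorem}
\begin{proof}
A rejection in \eqref{reject} implies that \eqref{claim} is false for some $t$. Hence the descriptor of Lemma~\ref{lem:local}, if it is reached, is never abandoned. It follows that from some finite round $k_0$ on, the algorithm keeps one descriptor forever. This may be an earlier descriptor than that of Lemma~\ref{lem:local}.

The descriptor that is kept satisfies \eqref{claim} for every $t$. Otherwise, continuity of $f$ would give $t$ and $t'$ with $f(\hat x_t)-f(y_{t'})>2^{-P_t}$. Every test is eventually completed, and \eqref{reject} would hold for all large $N$, a contradiction.

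While $\hat x_t$ is the common estimate, we have $V_k\le2^{-P_t}$ and
\[
k\le k_0+2\sum_{t'\le t+1}B_{t'}\le k_0+2(t+1)+\frac{240\Lambda dP_t}{b}.
\]
Since $P_t=2^tP_0$, the first inequality in \eqref{rate} follows. The second follows from \eqref{bits}.
\end{proof}

\begin{theorem}\label{thm:analytic}
Under Definition~\ref{def:local} and Assumptions~\ref{ass:graph} and~\ref{ass:diff}, run Algorithm~\ref{alg:main} with $\Lambda=2^{16d^3}$. Then, for every real-analytic $f$ that attains its minimum,
\[
\limsup_{k\to\infty}V_k^{1/k}\le(1-\delta)^{2^{-16d^3}/240}<1 .
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:class} and Theorem~\ref{thm:main}, using $c\le d$.
\end{proof}

\begin{remark}
In terms of communication, each agent sends at most $(240\Lambda d+o(1))\log(1/\epsilon)$ bits to reach a gap of $\epsilon$. The leading constant in Theorem~\ref{thm:analytic} is the same for all analytic costs and all networks. If $\nabla f$ is $\ell$-Lipschitz, as in \cite{wang}, then $\|\nabla f(\bar x_k)\|^2\le2\ell V_k$ also converges linearly. By comparison, gradient descent with a small constant stepsize on $x^K$, for even $K\ge4$, has a gap of order $k^{-K/(K-2)}$.
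\end{remark}

\begin{remark}
These theorems describe what finite-alphabet communication permits. They do not give a practical solver. We prove no bound on $k_0$, which includes a global search, and we do not claim that $2^{16c^3}$ is the true dependence on $c$. The bounds in \cite{wang} hold at finite horizons and need only Lipschitz gradients, so they are not implied by ours.
\end{remark}

\subsection{Converse Results}

The next two results hold for every algorithm in the model of Section~\ref{sec:problem}. The first is the counting argument of \cite{tsitsiklis} in asymptotic form, included for comparison.

\begin{theorem}\label{thm:count}
Let Assumption~\ref{ass:graph} hold and let $\mathcal C$ have exactly $2^b$ outputs. For every algorithm, there are quadratic local costs with $f$ strongly convex and
\[
\limsup_{k\to\infty}V_k^{1/k}\ge2^{-2b/d}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:count}.\end{proof}

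Thus, over costs whose defect is at most a fixed constant, the best exponent is $\Theta(b/d)$, whatever the order $K$. Allowing minima of infinite order changes the answer completely.

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{ass:graph} hold and let $\mathcal C$ have finitely many outputs. Let $\omega(k)>0$ satisfy $k^a\omega(k)\to0$ for every $a>0$. For every algorithm, there are $C^\infty$ local costs with Lipschitz gradients such that $f$ has a unique minimizer and $V_k\ge\omega(k)$ for infinitely many $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\begin{remark}
These instances satisfy every hypothesis of Theorem~\ref{thm:main} except \eqref{growth}, and they exist already for $d=1$. Every finite order of flatness admits one common linear rate, while infinite order rules out even the rate $k^{-\log k}$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

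Locally-bounded compressors support linear convergence for every analytic cost that attains its minimum, with an asymptotic factor that does not deteriorate with the order of degeneracy. The statement fails for general $C^\infty$ costs. It remains open whether the dependence on the defect can be made polynomial. Another question is whether the parameters of Algorithm~\ref{alg:locate} can be estimated efficiently along a descent trajectory.

\appendix

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

Let $z_i=\lfloor a_i/\tau\rfloor$ and $Z=\sum_iz_i$. Then $|\tau Z/n-\bar a|\le\tau$, and $|\bar a|\le R$ implies $|Z|\le n(R/\tau+1)$. Let $L$ be the least integer with $Q^L>2n(R/\tau+1)$. Then $Z$ is the representative of least modulus of its residue modulo $Q^L$.

The agents add the residues of the $z_i$ along the tree, starting from the least significant digit and keeping carries locally. An agent at depth $e$ sends digit $j$ of its subtree sum in round $j+n-e$. It received digit $j$ from its children one round earlier. The root thus has the residue after $L+n$ rounds. Passing its digits down the tree takes at most $L+n$ further rounds. Finally, $L\le b^{-1}\log(R/\tau)+\OO(1)$.

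If no bound is known, the agents try $R=\tau,2\tau,4\tau,\dots$. For each value they sum the indicators of $|a_i|>R$ exactly by the same method, and they stop when the sum is zero.

\subsection{Proof of Lemma~\ref{lem:val}}\label{app:val}

{\bf (i)} \emph{Slicing.} Choose $d_0$ coordinates onto which the tangent space of $X^*$ at $x^*$ projects isomorphically. They parametrize $X^*$ near $x^*$. We may therefore move $x^*$ slightly within $X^*$ so that these coordinates are rational. This preserves Assumption~\ref{ass:order} and does not decrease the rank of the Hessian.

Freeze these coordinates. The resulting affine slice is complementary to the tangent space of $X^*$. On the slice, $\dist(x,X^*)$ is therefore at least a constant times $\|x-x^*\|$ near $x^*$. The gradient vanishes on $X^*$, so the tangent space lies in $\ker\nabla^2f(x^*)$. Hence restricting the Hessian to the slice preserves its rank.

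A positive semidefinite matrix has a positive definite principal submatrix whose size is its rank. Split the coordinates of the slice accordingly as $(z,v)$, with $\nabla^2_{zz}f(x^*)\succ0$ and $v\in\R^{c'}$, where $c'\le c$. The implicit function theorem gives a smooth $\zeta(v)$ with $\nabla_zf(\zeta(v),v)=0$ and $(\zeta(v^*),v^*)=x^*$. Then $\phi(v)=f(\zeta(v),v)-f^*$ satisfies \eqref{phigrowth}.

{\bf (ii)} \emph{Computing $\zeta(v)$.} This step is skipped if $z$ is empty. There is an integer $L\ge1$ with the following property. For each integer $h\ge1$, there are a rational matrix $H$ with $\|H\|\le L$ and a ball around $x^*$ on which
\[
\|\nabla^2_{zz}f\|\le L,\qquad\|I-H\nabla^2_{zz}f\|\le2^{-h-1}.
\]
Suppose $\|z-\zeta(v)\|\le e$, with both points in this ball. Each entry of $\nabla_zf(z,v)$ has modulus at most $Le$. Apply Lemma~\ref{lem:avg} to each entry with tolerance $2^{-h-1}e/(L\sqrt d)$, and call the result $\hat g$. Then
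\[
\|z-H\hat g-\zeta(v)\|\le2^{-h}e .
\]
This step takes at most $d(2h/b+C_1)$ rounds, where $C_1$ is independent of $h$. Fix $h\ge bC_1$, so that it takes at most $3dh/b$ rounds.

Choose a small rational $e_0\le1$, a rational $z^\circ$, and a neighborhood of $v^*$ on which $\|z^\circ-\zeta(v)\|\le e_0$. Take them so that every $(z,v)$ with $\|z-\zeta(v)\|\le e_0$ lies in the ball. Starting from $z^\circ$, $\lceil P/h\rceil$ steps give $\|z-\zeta(v)\|\le2^{-P}$.

{\bf (iii)} \emph{The value.} Return $x=(z,v)$, together with the frozen coordinates. Since $\nabla_zf(\zeta(v),v)=0$, we have $|f(x)-f^*-\phi(v)|=\OO(2^{-2P})\le2^{-P-1}$ for large $P$. Obtain $y$ by averaging the values $f_i(x)$ with tolerance $2^{-P-1}$, using a rational local bound on $|f|$. The total number of rounds is at most $5dP/b+\OO(1)$, which is at most $6dP/b$ for large $P$.

\subsection{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

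We construct the levels in increasing order. After $j$ levels, the coordinates are $(u_1,\dots,u_j,y)$ with $y=v_{>j}$. Later linear changes act only on $y$, so they do not affect the levels already built.

{\bf (i)} \emph{Creating a level.} Suppose we have positive integer weights $s_1,\dots,s_j$ for $u_1,\dots,u_j$ with the following property:

$(\ast)$ When every coordinate of $y$ has weight one, $\phi$ has finite order $m$, and its initial form $F(u,y)$ depends on $y$.

Here $m\ge2$, since $\phi$ has a minimum with value zero at the origin. Choose a rational $y^0$ with $F(\cdot,y^0)\not\equiv F(\cdot,0)$. Make it the first vector of a rational basis, and write $y=(v_{j+1},y')$. Then $\partial_{v_{j+1}}F(u,v_{j+1},0)$ is a nonzero weighted homogeneous polynomial. Hence some rational $\theta$ satisfies $\partial_{v_{j+1}}F(\theta,1,0)\ne0$. Set
\[
s^{j+1}=(s_1,\dots,s_j,1),\quad m_{j+1}=m,\quad\theta^{j+1}=\theta.
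\]

The function $\Psi_{j+1}(\sigma;z,0)$ has no Taylor terms of degree below $m$ in $(z,\sigma)$. Its coefficient of $z\sigma^{m-1}$ is $\partial_{v_{j+1}}F(\theta,1,0)$. Thus $A_{j+1}(0,0)=0$ and $\partial_zA_{j+1}(0,0)\ne0$. The implicit function theorem defines $\xi_{j+1}(y')$ and proves (c).

Neither the linear change of $y$ nor the substitution $v_{j+1}=u_{j+1}+\xi_{j+1}(y')$ lowers an order in which all coordinates of $y$ have the same weight. In particular, with unit weights on $y'$,
\begin{align}\label{ordinary}
a^{j+1}_\alpha\ \text{has order at least}\ m_{j+1}-|\alpha|_{j+1}.
\end{align}

For $j=0$, property $(\ast)$ follows from \eqref{phigrowth}. This creates level one, and we set $w_1=1/m_1$.

{\bf (ii)} \emph{The invariant.} Put $t_{i,j}=4^{i-j}w_i$. After $j$ levels, we maintain the following for every $i\le j$.

(I1) We have $t_{i,j}\ge w_j$, $m_iw_i\le1$, and $4^{1-i}\le s^i_lw_i/w_l\le2$ for $l\le i$.

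(I2) If $|\alpha|_i<m_i$, then $a^i_\alpha$ has order at least $(m_i-|\alpha|_i)t_{i,j}$ when $u_l$ has weight $w_l$ for $i<l\le j$ and $y$ has weight $w_j$.

Both hold for $j=1$, by \eqref{ordinary}. For $j=c$ they give (a) and (b), since the weights constructed below decrease. It remains to pass from $j<c$ to $j+1$.

{\bf (iii)} \emph{The next weight.} Divide every bound in (I2) by four. Let $w$ be the least weight for $y$ under which all these relaxed bounds hold. Monomials without $y$ already satisfy them. Thus $w$ is the supremum of
\begin{align}\label{w}
\frac{(m_i-|\alpha|_i)t_{i,j}/4-\sum_{i<l\le j}\gamma_lw_l}{|\beta|}
\end{align}
over $i\le j$, $|\alpha|_i<m_i$, and the monomials $u^\gamma y^\beta$ of $a^i_\alpha$ with $\beta\ne0$.

By \eqref{phigrowth}, the restriction of $\phi$ to $u_1=\dots=u_j=0$ has a nonzero Taylor series. So $a^1_0$ contains a monomial in $y$ alone, and $w>0$. Only finitely many triples $(i,\alpha,\gamma)$ give a positive numerator in \eqref{w}. Hence the supremum is attained, and $w$ is rational. Giving $y$ the weight $w_j/4$ lowers each order in (I2) by a factor of at most four, so $w\le w_j/4$. Set $w_{j+1}=w$.

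{\bf (iv)} \emph{Integer exponents.} Fix $(i,\alpha,\gamma,\beta)$ attaining \eqref{w}. Write $t=t_{i,j}$ and $S=\lfloor t/w\rfloor$. Since $t\ge w_j\ge4w$, we have $t/(2w)<S\le t/w$. Define
\[
s_l=Ss^i_l\quad(l\le i),\qquad s_l=\lceil w_l/w\rceil\quad(i<l\le j).
\]
For $l>i$ we have $w_l/w\le s_l\le2w_l/w$. We now verify $(\ast)$.

Consider a monomial of $\phi$ that does not involve $y$. Let $\alpha'$ be its exponent in $u_1,\dots,u_i$. If $|\alpha'|_i\ge m_i$, its weight is at least $Sm_i$. Otherwise, the unrelaxed bound (I2) shows that its weight is at least
\[
S|\alpha'|_i+(m_i-|\alpha'|_i)t/w\ge Sm_i .
\]
On the other hand, $\phi$ contains the monomial $u^\alpha u^\gamma y^\beta$. Its weight is at most
\begin{align*}
&S|\alpha|_i+\frac2w\Big(\sum\nolimits_l\gamma_lw_l+w|\beta|\Big)\\
&\qquad=S|\alpha|_i+(m_i-|\alpha|_i)\frac{t}{2w}<Sm_i .
\end{align*}
So the order of $\phi$ is less than $Sm_i$, and every monomial of its initial form involves $y$. This proves $(\ast)$, and step (i) creates level $j+1$.

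{\bf (v)} \emph{The invariant is preserved.} For the old levels, (I2) holds by the choice of $w$. For the new level, it is \eqref{ordinary}. The first part of (I1) follows from $w\le w_j/4$. Next,
\[
m_{j+1}w<Sm_iw\le m_it\le m_iw_i\le1.
\]
For $i<l\le j+1$, the ratio $s^{j+1}_lw/w_l$ lies in $[1,2]$. For $l\le i$, it equals $(Sw/w_i)(s^i_lw_i/w_l)$. The first factor lies in $[4^{i-j}/2,1]$ and the second in $[4^{1-i},2]$. The product therefore lies in $[4^{-j},2]$, as required.

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

Let $f_1(x)=n\|x-\theta\|^2$ with $\theta\in[0,1]^d$, and let all other local costs be zero. The estimate $x_{2,k}$ is determined by the first $k$ messages of agent 1. It therefore takes at most $2^{bk}$ values as $\theta$ varies.

Fix $E>b/d$. If $V_k\le2^{-2Ek}$, then $\|x_{2,k}-\theta\|\le(1+\sqrt n)2^{-Ek}$. The set of such $\theta$ has measure $\OO(2^{(b-Ed)k})$, which is summable in $k$. By the Borel--Cantelli lemma, almost every $\theta$ has $V_k>2^{-2Ek}$ for all large $k$. Let $E$ decrease to $b/d$ along a sequence.

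\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

{\bf (i)} \emph{A hard search problem.} We use the following bound \cite{razborov}. Two parties hold subsets of $\mathbb Z_N$ that are promised to share at most one element. Any public-coin protocol that decides whether they intersect, with error at most $1/3$, uses at least $c_0N$ bits, where $c_0>0$ is an absolute constant.

Consider instead the task of listing three elements that include the common element of a uniquely intersecting pair. Such a list can be checked with $\OO(\log N)$ bits. For large $N$, therefore, no randomized protocol with $c_0N/2$ bits solves this task with probability $2/3$ on every pair. By the minimax theorem, there is a distribution $\pi_N$ on uniquely intersecting pairs under which every such protocol fails with probability at least $1/3$.

{\bf (ii)} \emph{The costs.} Let one output of $\mathcal C$ be encoded by $b'\ge1$ bits. Put $h_0=3$ and
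\[
h_t=\frac{h_{t-1}}{3N_t},\quad\epsilon_t=h_t^{\,t},\quad k_t=\Big\lfloor\frac{c_0N_t}{2nb'}\Big\rfloor .
\]
Choose the integers $N_t$ successively, so large that (i) applies, $k_t$ increases, and $\omega(k_t)\le\epsilon_t$. This is possible because $\epsilon_t$ is a constant times $N_t^{-t}$ once the earlier levels are fixed.

Let $\chi:\R\to[0,1]$ be $C^\infty$, supported in $(0,1)$, and equal to one exactly on $[1/3,2/3]$. For $S\subseteq\mathbb Z_{N_t}$, put
\[
\chi_{t,S}(z)=\sum_{j\in\mathbb Z:\ j\bmod N_t\in S}\chi(z/h_t-j).
\]
Call $[jh_t,(j+1)h_t]$ a level-$t$ cell with residue $j\bmod N_t$. The middle third of a level-$(t-1)$ cell consists of exactly one level-$t$ cell of each residue.

Let $z$ denote the first coordinate of $x$. Fix a nonnegative $C^\infty$ function $g$ with bounded Hessian that vanishes exactly on $[1,2]\times\{0\}^{d-1}$. Draw $(S_t,S'_t)\sim\pi_{N_t}$ independently over $t\ge1$, and set
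\begin{align*}
f_1(x)&=ng(x)+n\sum\nolimits_t\epsilon_t(1-\chi_{t,S_t}(z)),\\
f_2(x)&=n\sum\nolimits_t\epsilon_t(1-\chi_{t,S'_t}(z)).
\end{align*}
All other local costs are zero. Since $\sum_th_t^{t-a}<\infty$ for every $a$, these costs are $C^\infty$ with bounded Hessians.

All summands are nonnegative. The two summands of level $t$ both vanish exactly on the middle thirds of the cells with the common residue. Inside $[1,2]$, these conditions select a nested sequence of closed intervals that shrinks to one point. Hence $f^*=0$, and the minimizer is unique.

{\bf (iii)} \emph{The reduction.} Take $t$ so large that $n\epsilon_t\le h_t^2$, and suppose $V_{k_t}<\epsilon_t$. Then $f(\bar x_{k_t})<\epsilon_t$, so the first coordinate of $\bar x_{k_t}$ lies in a level-$t$ cell with the common residue. Also, $\|x_{1,k_t}-\bar x_{k_t}\|<h_t$. Agent 1 can thus list three residues that include the common one: that of its own cell and those of the two adjacent cells.

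Two parties holding $S_t$ and $S'_t$ can simulate $k_t$ rounds with at most $nb'k_t\le c_0N_t/2$ bits. They draw the other levels with public coins. One party runs agent 1, and the other runs the remaining agents. By (i), $\Pr(V_{k_t}\ge\epsilon_t)\ge1/3$ for all large $t$. By the reverse Fatou lemma, this event occurs for infinitely many $t$ with probability at least $1/3$. Any such realization is the required instance.

\begin{thebibliography}{99}
\bibitem{li2011} T.~Li, M.~Fu, L.~Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{magnusson} S.~Magn\'usson, H.~Shokri-Ghadikolaei, and N.~Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.
\bibitem{michelusi} N.~Michelusi, G.~Scutari, and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
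\bibitem{zhang} J.~Zhang, K.~You, and L.~Xie, ``Innovation compression for communication-efficient distributed optimization with linear convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{lin} C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized gradient methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{yi} X.~Yi, S.~Zhang, T.~Yang, T.~Chai, and K.~H. Johansson, ``Communication compression for distributed nonconvex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{xu} L.~Xu, X.~Yi, J.~Sun, Y.~Shi, K.~H. Johansson, and T.~Yang, ``Quantized distributed nonconvex optimization algorithms with linear convergence under the Polyak--\L{}ojasiewicz condition,'' arXiv:2207.08106.
\bibitem{alimisis} F.~Alimisis, P.~Davies, and D.~Alistarh, ``Communication-efficient distributed optimization with quantized preconditioners,'' in \emph{Proc. ICML}, 2021.
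\bibitem{ghadiri} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{Proc. STOC}, 2024.
\bibitem{tsitsiklis} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{korhonen} D.~Alistarh and J.~H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.
\bibitem{wang} H.~Wang, M.~Liwang, Y.~Hong, K.~H. Johansson, and X.~Yi, ``Unified communication compression beyond global error bounds for distributed nonconvex optimization,'' arXiv:2604.10615, 2026.
\bibitem{rebjock} Q.~Rebjock and N.~Boumal, ``Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions,'' \emph{Math. Program.}; arXiv:2303.00096.
\bibitem{watanabe} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge Univ. Press, 2009.
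\bibitem{attouch} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, 2009.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791.
\bibitem{doikov} N.~Doikov and Y.~Nesterov, ``Local convergence of tensor methods,'' \emph{Math. Program.}, vol.~193, 2022.
\bibitem{leykin} A.~Leykin, J.~Verschelde, and A.~Zhao, ``Newton's method with deflation for isolated singularities of polynomial systems,'' \emph{Theor. Comput. Sci.}, vol.~359, 2006.
\bibitem{atw} D.~Abramovich, M.~Temkin, and J.~W\l{}odarczyk, ``Functorial embedded resolution via weighted blowings up,'' \emph{Algebra Number Theory}, vol.~18, 2024.
\bibitem{giusti} M.~Giusti, G.~Lecerf, B.~Salvy, and J.-C. Yakoubsohn, ``On location and approximation of clusters of zeros of analytic functions,'' \emph{Found. Comput. Math.}, vol.~5, 2005.
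\bibitem{brent} R.~P. Brent, ``Multiple-precision zero-finding methods and the complexity of elementary function evaluation,'' in \emph{Analytic Computational Complexity}. Academic Press, 1976.
\bibitem{korner} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{martensson} B.~M\aa{}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, 1985.
\bibitem{bierstone} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, 1988.
\bibitem{razborov} A.~A. Razborov, ``On the distributional complexity of disjointness,'' \emph{Theor. Comput. Sci.}, vol.~106, 1992.
\end{thebibliography}

\end{document}
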